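\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\RR}{\bar{R}}
\newcommand{\emach}{\epsilon_{\mathrm{mach}}}
\newcommand{\ED}{\mathbf{E}_D}
\newcommand{\EG}{\mathbf{E}_G}
\newcommand{\EC}{\mathbf{E}_C}
\newcommand{\kk}{\Delta t}

\begin{document}

\title{A short proof of the Kehlet--Logg a posteriori error estimate
for ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Kehlet and Logg split the error of a piecewise smooth approximate
  solution of an ordinary differential equation into data,
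  discretisation and round-off terms, and bound each term with the
  help of a dual solution. We give a short, self-contained proof of
  these bounds from the product rule and one elementary lemma. The
  constants depend on neither the dimension nor the interpolation
  nodes, and the constant in the discretisation term is~$1$. The same
  lemma gives their root-mean-square bound of order $\kk^{-1/2}$ under
  the two assumptions used in the original proof: uncorrelated
  round-off errors and a non-random dual solution. We show that the
  second assumption cannot be dropped, but that the order $\kk^{-1/2}$
  persists without it if an a~priori stability factor is used.
\end{abstract}

\section{Introduction}

Let $u : [0,T] \to \real^N$ solve the initial value problem
\begin{equation} \label{eq:ode}
  \dot u(t) = f(u(t),t), \quad t \in (0,T], \qquad u(0) = u_0,
\end{equation}
with $f$ Lipschitz continuous in its first argument and continuous in
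its second. An approximation $U$ obtained by time stepping differs
from $u$ because its initial value is inexact, its steps are finite,
and its arithmetic is rounded. Kehlet and Logg~\cite{KL} proved an
a~posteriori estimate that separates these three effects, whatever
method produced~$U$. The purpose of this note is to prove it more
simply. (Statements and proofs of~\cite{KL} are cited from the arXiv
version of April 2015.)

Weighting local errors by the solution of an adjoint equation goes
back at least to Rademacher~\cite{Rademacher}, and it underlies
a~posteriori error control for Galerkin methods;
see~\cite{EEHJ,Estep,BR}. The closest precursor of~\cite{KL} is
Logg~\cite[Section~6]{Logg}, which has the error representation with
jumps and an approximate bound for the computational error. The growth
of random round-off errors like $\kk^{-1/2}$ belongs to Henrici's
statistical theory~\cite{Henrici}; see also~\cite{LZC,MT,CG}. The
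estimates considered here were announced in~\cite{KL13}, and the only
earlier proof of them known to us is the one in~\cite{KL}.

That proof first derives a global error representation by integration
by parts. It then uses three inequalities without proving them: an
interpolation error estimate, and comparisons of nodal sums with $L^1$
and with $L^2$ norms. Finally, it expands the square of the
computational error as a sixfold sum. We keep the dual problem and the
splitting of~\cite{KL}, since the statements are made in terms of
them, but we work pointwise on one time step. The representation is
then the product rule. The interpolation estimate reduces to Rolle's
theorem, by a textbook device (compare~\cite[Chapter~8]{QSS}). One
bound on a single nodal value replaces both comparisons, and gives the
worst-case and the mean-square estimate in a line each. These tools
are all classical. The gain is a shorter argument which also proves
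the inequalities that~\cite{KL} takes for granted.

\section{Main result}

For any vector $z_T$, the error at the final time splits as
\begin{equation*}
  \inner{z_T}{U(T)-u(T)} = \ED + \EG + \EC .
\end{equation*}
Theorem~\ref{th:estimate}, which is \cite[Theorem~2]{KL}, bounds the
data error $\ED$, the discretisation error $\EG$ and the computational
error $\EC$, each by a stability factor times a residual.
Theorem~\ref{th:random}, which is \cite[Theorem~3]{KL} with the
assumptions of its proof written out, bounds the mean square of $\EC$
when the round-off errors are uncorrelated and the dual solution is
not random. Under these assumptions, with a constant step $\kk$,
precision $\emach$ and a weighted residual of order $\kk^r$, the
bounds read
\begin{equation} \label{eq:scaling}
  |\ED| \le S_D \|U(0)-u(0)\|, \qquad
  |\EG| \lesssim S_G \kk^{r}, \qquad
  (E[\EC^2])^{1/2} \lesssim S_{C_2} \emach \kk^{-1/2}.
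\end{equation}
The entire proof is in Section~\ref{sec:analysis}.
Section~\ref{sec:nonlinear} is a supplement on the assumption that the
dual solution is not random.

\section{Error analysis}
\label{sec:analysis}

Fix a partition $0 = t_0 < \dots < t_M = T$ with steps $I_m =
(t_{m-1},t_m]$ of length $\kk_m$. Let $U : [0,T] \to \real^N$ be
\emph{piecewise smooth}, meaning smooth with integrable derivative on
each $I_m$. Its error, residual and jumps are
\begin{equation*}
  e = U-u, \qquad R = \dot U - f(U,\cdot), \qquad
  [U]_{m-1} = U(t_{m-1}^+) - U(t_{m-1}).
\end{equation*}
Norms of vectors are Euclidean. The \emph{dual problem} is
\begin{equation} \label{eq:dual}
  -\dot z = \bar A^{\top} z, \quad z(T) = z_T, \qquad
  \bar A(t) = \int_0^1
  \frac{\partial f}{\partial u}\bigl(u(t) + s e(t), t\bigr) \ds .
\end{equation}
Integrating the derivative of $f$ along the segment from $u$ to $U$
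gives $\bar A e = f(U,\cdot) - f(u,\cdot)$.\footnote{Like~\cite{KL},
  this presupposes that $f$ is differentiable in~$u$. Our proofs apply
  to any bounded measurable $\bar A$ satisfying the identity. For
  merely Lipschitz $f$, one may take $\bar A = (f(U,\cdot) -
  f(u,\cdot)) e^{\top}/\|e\|^2$ where $e \neq 0$, and $\bar A = 0$
  elsewhere. For both choices, $\|\bar A\|$ is at most the Lipschitz
  constant of~$f$.}
Inside a step, the product rule therefore gives
$\frac{\mathrm d}{\mathrm dt}\inner{z}{e} = \inner{z}{\dot e - \bar A
  e} = \inner{z}{R}$. Adding the jump at the start of the step, we
obtain
\begin{equation} \label{eq:step}
  \inner{z}{e}\Big|_{t_{m-1}}^{t_m} = \ell_m(z),
  \qquad\text{where}\quad
  \ell_m(v) = \inner{v(t_{m-1}^+)}{[U]_{m-1}}
  + \int_{I_m} \inner{v}{R} \dt .
\end{equation}

Next, fix $p \ge 0$ and any nodes $0 \le \tau_0 < \dots < \tau_p \le
1$, with Lagrange basis $\lambda_0,\dots,\lambda_p$. Put $t_k^m =
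t_{m-1} + \tau_k \kk_m$ and $\lambda_k^m(t) =
\lambda_k((t-t_{m-1})/\kk_m)$. On $I_m$, the interpolant of $z$ and
the \emph{discrete residuals} are
\begin{equation} \label{eq:discrete}
  \pi z = \sum_{k=0}^p z(t_k^m) \lambda_k^m, \qquad
  \RR_k^m = \lambda_k(0) [U]_{m-1} + \int_{I_m} \lambda_k^m R \dt .
\end{equation}
All that we need about interpolation is contained in the following
lemma.

\begin{lemma} \label{lem}
  Let $J$ be a closed interval of length $h$, and let $P$ be the
  polynomial of degree at most $p$ that agrees with $v : J \to
  \real^N$ at $p+1$ distinct points. Then
  \begin{equation*}
    \textup{(a)}\quad \max_J \|P\| \le \frac{c_p}{h} \int_J \|P\| \dt,
    \qquad
    \textup{(b)}\quad \max_J \|v-P\| \le h^p \int_J \|v^{(p+1)}\| \dt,
  \end{equation*}
  where $c_p \ge 1$ depends only on $p$, and in \textup{(b)} we assume
  that $v^{(p)}$ is absolutely continuous.
\end{lemma}

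\begin{proof}
  By scaling, take $J = [0,1]$. We may also take $N=1$: for the
  general case, apply the scalar result to $\inner{a}{v}$ and maximise
  over unit vectors~$a$. Now (a) holds because any two norms on the
  finite-dimensional space of polynomials of degree at most $p$ are
  equivalent.

  For (b), the function $g = v-P$ has $p+1$ zeros. By Rolle's theorem,
  each of $g, g', \dots, g^{(p)}$ has a zero, and so is bounded by the
  integral of the modulus of its derivative. Hence
  \begin{equation*}
    \max |g| \le \int_0^1 |g'| \dt \le \dots
    \le \int_0^1 |g^{(p+1)}| \dt = \int_0^1 |v^{(p+1)}| \dt . \qedhere
  \end{equation*}
\end{proof}

The stability factors of~\cite{KL} are
\begin{equation*}
  S_D = \|z(0)\|, \quad
  S_G = \int_0^T \|z^{(p+1)}\| \dt, \quad
  S_C = \int_0^T \|\pi z\| \dt, \quad
  S_{C_2} = \Bigl( \int_0^T \|\pi z\|^2 \dt \Bigr)^{1/2}.
\end{equation*}
The derivative in $S_G$ is taken step by step. Thus $S_G$, and the
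bound in which it occurs, presuppose that $z^{(p)}$ is absolutely
continuous on each step. Below, $\max_{[0,T]}$ denotes a supremum, in
which $\kk$, $[U]$ and $\RR_k$ stand for $\kk_m$, $[U]_{m-1}$ and
$\RR_k^m$ on~$I_m$.

\begin{theorem}[Error estimate] \label{th:estimate}
  Let $u$ and $z$ solve~\eqref{eq:ode} and~\eqref{eq:dual}, with $U$
  piecewise smooth. For every $p \ge 0$ and every choice of nodes,
  $\inner{z_T}{U(T)-u(T)} = \ED + \EG + \EC$, where
  \begin{equation*}
    \ED = \inner{z(0)}{e(0)}, \qquad
    \EG = \sum_{m=1}^M \ell_m(z - \pi z), \qquad
    \EC = \sum_{m=1}^M \ell_m(\pi z).
  \end{equation*}
  With $C_p' = (p+1)c_p^2$, these terms satisfy
  \begin{align*}
    |\ED| &\le S_D \, \|U(0)-u(0)\|, \\
    |\EG| &\le S_G \max_{[0,T]}
      \bigl\{ \kk^{p+1} (\|[U]\|/\kk + \|R\|) \bigr\}, \\
    |\EC| &\le S_C \, C_p' \max_{0 \le k \le p} \max_{[0,T]}
      \|\kk^{-1} \RR_k\| .
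  \end{align*}
\end{theorem}

\begin{proof}
  Summing~\eqref{eq:step} over $m$ gives the identity, and the bound
  on $\ED$ is the Cauchy--Schwarz inequality. By Lemma~\ref{lem}(b),
  \begin{equation*}
    |\ell_m(z-\pi z)| \le
    \Bigl( \|[U]_{m-1}\| + \kk_m \sup_{I_m} \|R\| \Bigr)
    \, \kk_m^p \int_{I_m} \|z^{(p+1)}\| \dt ,
  \end{equation*}
  which sums to the bound on $\EG$. Finally, \eqref{eq:discrete} and
  Lemma~\ref{lem}(a) give, respectively,
  \begin{equation} \label{eq:nodal}
    \EC = \sum_{m,k} \inner{z(t_k^m)}{\RR_k^m}
    \qquad\text{and}\qquad
    \|z(t_k^m)\| \le \frac{c_p}{\kk_m} \int_{I_m} \|\pi z\| \dt .
  \end{equation}
  Hence $|\EC| \le (p+1) c_p S_C \max_{m,k} \|\kk_m^{-1} \RR_k^m\|$,
  and $(p+1)c_p \le C_p'$.
\end{proof}

Round-off is modelled in~\cite{KL} by assumptions on the entries of
the discrete residuals. If they are at most $\emach$ in modulus, then
$\|\RR_k^m\| \le \emach\sqrt N$, and we recover
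\cite[Corollary~1]{KL}.

\begin{corollary}
  If $|(\RR_k^m)_i| \le \emach$ for all $m,k,i$, then
  $|\EC| \le S_C \, C_p' \, \emach \sqrt N / \min_m \kk_m$.
\end{corollary}

To allow for cancellation, keep the partition, the nodes and $z_T$
fixed, and let the entries be random variables with
\begin{equation} \label{eq:model}
  E\bigl[(\RR_k^m)_i^2\bigr] \le \emach^2, \qquad
  E\bigl[(\RR_k^m)_i (\RR_l^n)_j\bigr] = 0
  \quad\text{for } (m,k,i) \neq (n,l,j).
\end{equation}
This includes the model of~\cite{KL}, in which the entries are
uncorrelated and equal to $\pm\emach$ with probability $1/2$ each.

\begin{theorem}[Random round-off errors] \label{th:random}
  Assume~\eqref{eq:model}, and suppose that $z$ is not random. Then
  \begin{equation*}
    (E[\EC^2])^{1/2} \le
    S_{C_2} \sqrt{C_p'} \, \frac{\emach}{\min_m \sqrt{\kk_m}} .
  \end{equation*}
\end{theorem}

\begin{proof}
  By~\eqref{eq:nodal}, $\EC$ is a linear combination of orthogonal
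  random variables. Pythagoras' theorem, followed by the bound
  in~\eqref{eq:nodal} and the Cauchy--Schwarz inequality on $I_m$,
  gives
  \begin{equation*}
    E[\EC^2] \le \emach^2 \sum_{m,k} \|z(t_k^m)\|^2
    \le \emach^2 \sum_{m} \frac{(p+1)c_p^2}{\kk_m}
      \int_{I_m} \|\pi z\|^2 \dt
    \le \frac{C_p' S_{C_2}^2 \emach^2}{\min_m \kk_m} . \qedhere
  \end{equation*}
\end{proof}

\begin{remark}
  The assumption on $z$ is not written in \cite[Theorem~3]{KL}, but
  the proof there uses it when it takes the values of $z$ out of the
  expectation. It holds when $f$ is affine in $u$. For nonlinear $f$
  it is an idealisation, since $\bar A$ depends on $U$. Without it the
  statement is false, as Section~\ref{sec:example} shows.
\end{remark}

\begin{remark}
  If a numerical value is wanted, the classical choice $c_p = (p+1)^2$
  is admissible. Indeed, the shifted Legendre polynomials satisfy
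  $|L_j| \le 1$ on $[0,1]$, and $P = \sum_{j=0}^p (2j+1) L_j \int_0^1
  L_j P \dt$.
\end{remark}

To obtain~\eqref{eq:scaling}, take a constant step and a method for
which $\|[U]\|/\kk + \|R\| = O(\kk^q)$. Theorem~\ref{th:estimate} then
gives $r = p+1+q$. For the continuous Galerkin method of degree $q$,
one takes $p = q-1$, so that the discrete residuals vanish when
arithmetic and integration are exact. With a residual of order
$\kk^q$, as assumed in~\cite{KL}, this gives $r = 2q$.

\section{Nonlinear problems}
\label{sec:nonlinear}

We now let the dual solution depend on the round-off errors, as it
does in general for nonlinear~$f$. An example shows that $S_{C_2}$ no
longer suffices as a stability factor. We then show that the power of
$\kk$ is unaffected.

\subsection{A planar example}
\label{sec:example}

With $\varphi(x) = \sqrt{1+x^2} - 1$, consider the smooth, globally
Lipschitz system
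\begin{equation*}
  \dot u_1 = -(\ln 3) \, u_1, \qquad \dot u_2 = \varphi(u_1),
  \qquad u(0) = 0,
\end{equation*}
whose solution is $u = 0$. Take $\kk = 1$, $T = M$, $p = 0$, $\tau_0 =
0$ and $z_T = (0,1)$. Let $U$ start from $U(0)=0$, solve the
differential equations exactly inside each step, and have jumps whose
entries are independent and equal to $\pm\emach$ with probability
$1/2$ each. Then $R = 0$ and $\RR_0^m = [U]_{m-1}$, so the round-off
model of~\cite{KL} holds exactly. Moreover, $\ED = \EG = 0$, and hence
$\EC = U_2(T)$.

Each step adds $\pm\emach$ to $U_1$ and then damps it by a
factor~$3$. By induction $|U_1(t_m)| \le \emach/2$, and consequently
$|U_1| \ge \emach/6$ on $(0,T]$. As the jumps of $U_2$ have mean zero,
\begin{equation*}
  (E[\EC^2])^{1/2} \ge E[\EC]
  = E \int_0^T \varphi(U_1) \dt \ge T \varphi(\emach/6).
\end{equation*}
The dual solution is $z_2 = 1$, $z_1(t) = \int_t^T 3^{t-s} \bar
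A_{21}(s) \ds$. Since $|\varphi'| \le 1$, we have $|\bar A_{21}| \le
1$ and $|z_1| \le 1$. Thus $S_{C_2} \le \sqrt{2T}$ for every outcome.
For fixed $\emach$ and large $T$, the bound of Theorem~\ref{th:random}
therefore fails, whatever constant is used for $C_0'$. The drift
responsible is of second order in $\emach$, so the example does not
question the use of that bound as a first-order model.

\subsection{Dependence on the step size}

One can avoid assumptions on the randomness of $z$ by measuring the
perturbations through their partial sums, an idea associated with
Spijker~\cite{Spijker}.

\begin{proposition}
  Assume~\eqref{eq:model}, and let $\|\bar A\| \le L$ for a constant
  $L$, such as the Lipschitz constant of $f$. Then, however $z$
  depends on the round-off errors,
  \begin{equation*}
    (E[\EC^2])^{1/2} \le
    \|z_T\| \exp(LT) \sqrt{(p+1)NT} \,
    \frac{\emach}{\min_m \sqrt{\kk_m}} .
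  \end{equation*}
\end{proposition}

\begin{proof}
  Let $W(t)$ be the sum of $\RR_k^m$ over all $(m,k)$ with $t_k^m \le
  t$. By~\eqref{eq:model}, $E[\|W(t)\|^2] \le \sigma^2$ for every $t$,
  where $\sigma = \emach\sqrt{(p+1)NM}$. Inserting $z(t_k^m) = z_T -
  \int_{t_k^m}^T \dot z \dt$ in~\eqref{eq:nodal} gives
  \begin{equation*}
    \EC = \inner{z_T}{W(T)} - \int_0^T \inner{\dot z}{W} \dt .
  \end{equation*}
  By Gr\"onwall's inequality, $\|\dot z(t)\| \le L \exp(L(T-t))
  \|z_T\|$ for every outcome. Minkowski's inequality now yields
  \begin{equation*}
    (E[\EC^2])^{1/2} \le \sigma \|z_T\|
    \Bigl( 1 + \int_0^T L \exp(L(T-t)) \dt \Bigr)
    = \sigma \|z_T\| \exp(LT),
  \end{equation*}
  and $M \le T/\min_m \kk_m$.
\end{proof}

\section{Conclusions}

The error estimate of Kehlet and Logg follows from the product rule,
Rolle's theorem and one equivalence of norms, all applied on a single
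step. For uncorrelated round-off errors and a non-random dual
solution, their mean-square bound then follows from Pythagoras'
theorem. If the dual solution is random, that bound can fail, but for
globally Lipschitz problems the order $\kk^{-1/2}$ still holds with an
a~priori stability factor.

\end{document}
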